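# Do random projection forests always fail?

Claude

*Autonomous unpublished manuscript*

## Abstract

Forests of deep random projection trees, grown without subsampling, are known to be inconsistent when the covariates follow a doubling measure. The accepted explanation is that these trees are too good at nearest-neighbor search. We ask whether a less regular distribution could let such forests succeed, and we show that none does. For every non-atomic distribution on $\mathbb R^d$, every leaf size $k$ and every sample size $n\ge k$, noise of variance $\sigma^2$ contributes between $c_d\sigma^2/k$ and $7\sigma^2/k$ to the risk of the infinite forest. Averaging therefore reduces the noise term of one tree by at most a factor depending on the dimension. The accepted explanation, however, does not extend. We construct a distribution in the plane on which a random projection tree misses the nearest neighbor with probability tending to one, even with leaves of $n^{0.99}$ points.

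## 1 Introduction

A random forest (Breiman, 2001) averages trees that each overfit. This removes the noise only if different trees send a query to different training points. Tang, Garreau and von Luxburg (2018) called this requirement *diversity*, and identified one way in which it breaks down: if a query shares its leaf with its nearest neighbor with constant probability, that neighbor keeps a constant weight. They deduced that forests of deep random projection trees are inconsistent when the covariates follow a doubling measure and the leaf size is a large enough constant.

The doubling assumption has an unusual role in this result. It was designed to make nearest-neighbor search easy, and easy search is what harms the forest. Irregular data might therefore help. If the cells are forced to become long and thin, two trees could disagree enough for the noise to average out. This does happen for axis-aligned median trees, whose fully-grown forests are consistent (Arnould et al., 2023). Is there a distribution on which it happens for random projection trees?

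We obtain two results. (1) There is no such distribution. The forest violates diversity on every non-atomic distribution and at every fixed leaf size, including one. The bound is uniform over distributions and sample sizes, and has the optimal dependence on the leaf size. (2) Irregular data can nevertheless defeat nearest-neighbor search completely, so the first result cannot be derived from nearest-neighbor preservation. The cells do become long and thin, but independent trees stretch them in the same direction and by about the same amount.

## 2 Background on random projection forests

Let $X,X_1,\dots,X_n$ be independent with law $\mu$ on $\mathbb R^d$. Our only assumption on $\mu$ is that it has no atoms, so that the sample points are distinct and a tree can separate them. The responses are $Y_i=\eta(X_i)+\varepsilon_i$, with $\eta$ measurable. The $\varepsilon_i$ are centered, have variance $\sigma^2>0$, and are independent of each other and of all other variables.

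**Random projection trees.** Fix a leaf size $k\ge1$. At a cell containing $N>k$ sample points, draw independently a uniform unit vector $U$ and a uniform $q\in[1/4,3/4]$. Sort the points by $\langle U,\cdot\rangle$, and call the point $z$ of rank $\min(\lceil qN\rceil,N-1)$ the *pivot*. Split the cell according to whether $\langle U,\cdot\rangle\le\langle U,z\rangle$, and recurse. This is Algorithm 1 of Tang et al. (2018), with the empirical quantile made explicit. The cap at $N-1$ matters only for $N\le3$, where it prevents empty cells.

We write $A(x)$ for the leaf containing $x$. The *path* of $x$ is the sequence of cells containing it. Two facts follow from the construction.

- **(T1)** Given $U$, each point is the pivot with probability at most $3/N$, and at most $2/N$ if $N\ge4$.
- **(T2)** Each child has between $N/7$ and $6N/7$ points, and at most $4N/5$ if $N\ge20$.

**Infinite forests and diversity.** Let $\Theta$ denote the randomness of the tree, and $N(A)$ the number of sample points in $A$. All trees use the whole sample. The infinite forest is
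$$\widehat\eta_n(x)=\sum_{i=1}^nW_{n,i}(x)Y_i,\qquad W_{n,i}(x)=\mathbb E_\Theta\left[\frac{\mathbb 1_{X_i\in A(x)}}{N(A(x))}\right].$$
Set $V_n=\mathbb E\sum_iW_{n,i}^2(X)$. Conditioning on the covariates gives
$$\mathbb E|\widehat\eta_n(X)-\eta(X)|^2=\mathbb E\Big|\sum_iW_{n,i}(X)\eta(X_i)-\eta(X)\Big|^2+\sigma^2V_n.\tag{2.1}$$
The following notions are those of Tang et al. (2018).

**Definition 1 (Diversity and nearest-neighbor preservation).** *The forest satisfies diversity if $V_n\to0$. The tree is nearest-neighbor-preserving if $\limsup_n\mathbb P(X_{(1)}(X)\in A(X))>0$, where $X_{(1)}(x)$ is the sample point closest to $x$.*

### 2.1 Related work

Random projection trees were introduced by Dasgupta and Freund (2008). Dasgupta and Sinha (2015) bound their search error by a potential function of the sample, which they control for doubling measures and for a topic model. The work closest to ours is Theorem 2 of Tang et al. (2018), which builds on that bound. It requires a doubling measure and a leaf size above a threshold depending on the doubling dimension, and its proof gives a lower bound on $V_n$ of order $1/k^2$.

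For axis-aligned trees and regular densities, Lin and Jeon (2006) prove a lower bound of order $1/(k\log^{d-1}n)$. It cannot be improved to a constant: for uniform covariates, Arnould et al. (2023) bound the noise term of fully-grown median forests by $O((\log n)^{-(d-1)/2})$. Chetverikov et al. (2026) prove inconsistency of deep forests whose splits use the responses. Their main theorem concerns one covariate with a density bounded below near the query. We know of no earlier distribution-free inconsistency result for random projection forests in dimension two or more.

### 2.2 Overview of our results

Section 3 replaces the nearest neighbor by a *companion*, a point that the tree has difficulty separating from the query. Section 4.1 shows that most queries have enough companions under any distribution (Theorem 1), and deduces the order of $V_n$ (Theorem 2). Section 4.2 gives a distribution on which the nearest neighbor is lost (Theorem 3). All proofs are in the Appendix.

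## 3 Inconsistency without nearest neighbors

Diversity fails as soon as some training point keeps a constant weight. That point need not be the closest one, and it may be chosen with knowledge of $\mu$.

**Definition 2 (Companions).** *Fix $\mu,n,k$ and two points $x\ne y$. Grow a tree on $y$ and $n-1$ independent draws from $\mu$. Let $s(x,y)$ be the probability that some cut on the path of $x$, with a pivot other than $y$, has $x$ and $y$ on opposite sides. We call $y$ a $\delta$-companion of $x$ if $s(x,y)\le\delta$.*

Cuts through $y$ itself are left out because they are frequent in small cells, however close $y$ is to $x$. They turn out to cost only a constant factor, which lets us treat fully-grown trees.

**Lemma 1 (Companions prevent diversity).** *Suppose that, for all $x$ in a set of $\mu$-measure at least $1/2$, the $2^{-12}$-companions of $x$ have $\mu$-measure at least $w$. Then $V_n\ge2^{-25}nw/k^2$.*

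## 4 Inconsistency of random projection forests

### 4.1 Deep forests fail on every non-atomic distribution

A leaf holds a fraction of about $k/n$ of the sample. Our main geometric result provides companions of comparable mass.

**Theorem 1 (Most queries have companions).** *For every $d\ge1$ and $\delta>0$ there is a constant $K$ with the following property. For every non-atomic $\mu$ on $\mathbb R^d$ and all $n\ge k\ge1$, every $x$ outside a set of $\mu$-measure at most $\delta$ has a set of $\delta$-companions of $\mu$-measure at least $k/(Kn)$.*

**Theorem 2 (Averaging gains at most a constant factor).** *For every $d\ge1$ there is $c_d>0$ such that, for every non-atomic $\mu$ on $\mathbb R^d$ and all $n\ge k\ge1$,*
$$\frac{c_d}{k}\le V_n\le\frac7k.$$
*In particular, the risk is at least $c_d\sigma^2/k$ for every regression function, and the forest is $\mathbb L^2$-inconsistent unless $k\to\infty$.*

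For a single tree, the analogue of $V_n$ is $\mathbb E[1/N(A(X))]\in[1/k,7/k]$. By Jensen's inequality, Theorem 2 also holds for any finite number of trees.

**Queries in regular position.** Take a ball around $x$ of mass $k/(Kn)$. If the mass of larger balls grows moderately with the radius, few pivots see this ball under a large angle. All its points are then companions of $x$. This is the situation for doubling measures.

**Queries next to a hub.** In general, $x$ may be isolated and yet face a tiny cluster containing $M$ leaves' worth of points. A single cluster can affect most queries if these are spread over very many scales around it, as along the long paths of a quadtree (Har-Peled, 2011). The tree spends about $\log M$ cuts dividing the cluster. These cuts all pass nearly through one point, and they reduce the cell of $x$ to a needle aimed at the cluster.

The needle has aperture of order $1/\log M$ in most trees. Later pivots lie inside it, and so they rarely separate $x$ from the next points along its axis. These points are the companions. The proof shows that the two situations account for all but a small part of any measure, even when clusters are nested within each other.

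### 4.2 Random projection trees can lose the nearest neighbor

The second situation can occur at all large sample sizes at once.

**Example: A distribution with hubs at all scales.** Identify the plane with $\mathbb C$. A *digit* is a pair $\xi=(I,\theta)$. Its *index* $I\ge16$ is a random integer with
$$\mathbb P(I\ge i)=\frac{\log\log16}{\log\log i}\qquad(i\ge16),$$
and, given $I$, $\theta$ is a uniform $I$-th root of unity. The maps $S_{(i,\theta)}(z)=4^{-i}(\theta+4^{-i}z)$ send the closed unit disc onto pairwise disjoint discs inside it. Let $\mu_\star$ be the law of $\lim_jS_{\xi_1}\circ\dots\circ S_{\xi_j}(0)$ for independent digits $\xi_1,\xi_2,\dots$ It is compactly supported and non-atomic.

**Theorem 3 (Random projection trees need not preserve nearest neighbors).** *Let $\mu=\mu_\star$ and $\zeta\in(0,1)$. For any leaf sizes $k_n\le n^{1-\zeta}$,*
$$\mathbb P\big(X_{(1)}(X)\in A(X)\big)\longrightarrow0 .$$

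For a doubling measure, a large constant leaf size already makes this probability close to one (Dasgupta and Sinha, 2015). On $\mu_\star$, deep trees fail at exact search, and by Theorem 2 their forest still fails at regression.

## 5 Discussion

The overfitting of deep random projection forests is a property of the algorithm in fixed dimension, and no irregularity of a non-atomic distribution removes it. Nearest-neighbor preservation is one cause among others. The property that persists is that independent trees choose the same training point with constant probability.

Several questions remain. (1) Our constant $c_d$ is very small, and its true order would say how much averaging can achieve in high dimension. (2) We use the randomness of the quantile, so the proof does not cover spill trees. (3) We do not know the worst-case rate at which the probability in Theorem 3 can vanish.

# Appendix

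Section A derives the main results from the lemmas of Section B.

**Notation.** We assume $d\ge2$, since embedding a line in the plane does not change the law of the tree. We write $\lesssim$ for inequality up to a constant depending only on $d$. Balls $B(x,r)$ are closed. The angle between two vectors is $\angle(z,x)$, and the angle of a triangle at $z$ is $\angle xzy$.

Let $L$ be an integer larger than a constant depending on $d$, and set
$$K=4^L,\qquad p=2d+2,\qquad\nu=\frac{Kn}{k}\,\mu,\qquad|\nu|=\nu(\mathbb R^d).$$
For integers $j\ge0$, define
$$\rho_j(x)=\min\{r:\nu(B(x,r))\ge2^j\},\qquad H_j(x)=\sum_{i\ge j}\frac1{\rho_i(x)},$$
with $\min\emptyset=\infty$ and $1/\infty=0$. Each $\rho_j$ is either identically infinite or 1-Lipschitz. Its infimum is positive, because $\nu$ is finite and non-atomic. A ball about $x$ of radius less than $\rho_j(x)$ has $\nu$-mass less than $2^j$. We call $x$ *regular* if $\rho_0(x)H_L(x)\le1/L$.

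## A Proofs of the main results

**Proof of Lemma 1.** Grow the tree as in Definition 2 and condition on the sample. Let $N_j$ be the size of the $j$-th cell that is split on the path of $x$. Let $B_j$ be the event that its pivot is $y$ and $\langle U,x\rangle>\langle U,y\rangle$. This is the only way for a cut through $y$ to separate the two points.

By (T1) and the symmetry of $U$, the probability $b_j$ of $B_j$ given the earlier cuts is at most $\frac12\min(1,3/N_j)$. By (T2), $\sum_j1/N_j\le7/2$. Hence
$$\prod_j(1-b_j)\ge4^{-\sum_jb_j}\ge2^{-11}.$$
The martingale $\prod_j\mathbb 1_{B_j^c}/(1-b_j)$ has mean one and is bounded by $2^{11}$. So with probability at least $2^{-11}$ no $B_j$ occurs, and $\mathbb P(y\in A(x))\ge2^{-11}-s(x,y)$. By exchangeability and Jensen's inequality,
$$V_n=n\,\mathbb EW_{n,1}^2(X)\ge\frac n{k^2}\iint\mathbb P(y\in A(x)\mid X_1=y)^2\,d\mu(y)\,d\mu(x)\ge\frac{2^{-25}nw}{k^2}.\qquad\square$$

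**Proof of Theorem 1.** Let $x$ be regular and $y\in B(x,\rho_0(x))$. A hyperplane separating them meets this ball. Lemma 2, with $c=x$, $\beta=1$ and $i=L$, gives
$$s(x,y)\lesssim2^{-L}+\rho_0(x)H_L(x)\lesssim1/L.$$
The ball has $\nu$-mass at least one.

By Lemmas 4 and 5, apart from a set of $\nu$-mass $\lesssim|\nu|/L$, every point that is not regular lies in a light bead, as defined in Section B. A bead has $\nu$-mass at least one, and by Lemma 6 any two points of a light bead satisfy $s(x,y)\lesssim1/L$. Since $\nu$-mass one is $\mu$-mass $k/(Kn)$, it suffices to take $L$ large in terms of $d$ and $\delta$. $\square$

**Proof of Theorem 2.** The lower bound follows from Lemma 1 and Theorem 1 with $\delta=2^{-12}$. By (T2), every leaf has at least $k/7$ points. Thus the weights are at most $7/k$ and sum to one, which gives the upper bound. The claim on the risk follows from Eq. (2.1). $\square$

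**Proof of Theorem 3.** We first describe the sample as seen from $X$, and then apply Lemma 3. "Likely" means with probability tending to one.

Set $\lambda=\log\log n$, and call a digit *large* if its index is at least $n^{1/\lambda^3}$. A digit is large with probability $(1+o(1))(\log\log16)/\lambda$. So the position $j$ of the first large digit of $X$ is likely at most $\lambda^2$. The definition of $I$ gives $i^{-2}\le\mathbb P(I=i)\le i^{-1}$, so each digit $(i,\theta)$ has probability at least $i^{-3}$. The *prefix* formed by the first $j-1$ digits of $X$ therefore has probability at least $n^{-3/\lambda}$.

Condition on this prefix. Apply the homothety that maps its disc to the unit disc, which affects neither the tree nor the nearest neighbor. Sample points with another prefix now lie outside the unit disc. The following events are likely.

- The $j$-th index of $X$ lies between $n^{10}$ and $\exp\exp(\lambda^2)$. This follows from the tail of $I$, conditioned on being large.
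- At least $2n^{1-\zeta/2}$ sample points have the prefix of $X$ and a larger $j$-th index. Given the previous event, their number is binomial with mean $\gtrsim n^{1-3/\lambda}/\lambda^2$.
- Any two $j$-th indices among those of $X,X_1,\dots,X_n$, one of which is at least $n^{10}$, differ by at least $n$. Given the first event, this fails with probability $O(n^{-7})$.

List the points of the second event as $y_1,y_2,\dots$ by increasing $j$-th index. In the sequence $\|X\|,\|y_1\|,\|y_2\|,\dots$, each term is at most $2\cdot4^{-n}$ times the previous one. All other sample points have norm at least $4^n\|X\|/2$.

Let $\ell=\lceil(\log n)^{1/4}\rceil$ and $\varphi=\ell^{-2}$. Given the prefixes and the $j$-th indices, the directions of $X,y_1,y_2,\dots$ are within $O(4^{-n})$ of independent uniform roots of unity, of orders at least $n^{10}$. It is therefore likely that $\angle(y_i,X)>\varphi$ for all $i\le\ell$, and that $\angle(y_i,X)\le\pi/3$ for some $i\le\ell$. For this last $i$,
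$$\|X-y_i\|\le\|X\|-\|y_i\|/4<\|X\|-\|y_{\ell+1}\|.$$
So the nearest neighbor of $X$ is one of $y_1,\dots,y_\ell$.

Apply Lemma 3 with $r=\|y_{\ell+1}\|$ and $m=n^{1-\zeta}$. By (T1) and (T2), its event $F$ has probability $\lesssim\ell/m+n4^{-n}$. Here the first term accounts for the pivots $y_1,\dots,y_\ell$, and the second for pivots of norm larger than $\|X\|$. The other exceptional event of the lemma has probability $\lesssim\ell^2/(\zeta\log n)$. Both bounds tend to zero. Since $\|y_\ell\|>100r/\varphi$, it is likely that $A(X)$ contains none of $y_1,\dots,y_\ell$. $\square$

## B Auxiliary results

### B.1 Cuts along a path

A uniformly oriented hyperplane through $z$ separates $x$ from $y$ with probability $\angle xzy/\pi$. It meets $B(c,R)$ with probability $\lesssim R/\|z-c\|$. The next lemma sums such probabilities along a path. It is a variant of the level-by-level argument of Dasgupta and Sinha (2015).

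**Lemma 2 (Summing over the pivots).** *Grow the tree as in Definition 2. Assign measurably to each $z$ a set $E_z$ of directions, of probability $\alpha(z)$. The probability that some cut on the path of $x$ has a pivot $z\ne y$ and a direction in $E_z$ is*
$$\lesssim\Phi(\alpha):=\int_0^1\log\Big(1+\frac{\nu\{\alpha>u\}}K\Big)\,du.$$
*If $\alpha(z)\le\min(\beta,R/\|z-c\|)$ for all $z$, then for every $i\ge0$,*
$$\Phi(\alpha)\le\beta\log(1+2^i/K)+R\,H_i(c).\tag{B.1}$$

*Proof.* Let $Z_u$ count the sample points other than $y$ with $\alpha>u$. By (T1), a cell of size $N$ contributes conditional probability at most $3\int_0^1\min(1,Z_u/N)\,du$. The cells that are split have more than $k$ points. By (T2), the sum of $\min(1,Z_u/N)$ along the path is thus $\lesssim\log(1+Z_u/k)$. Since $\mathbb EZ_u/k\le\nu\{\alpha>u\}/K$, Jensen's inequality gives the first claim.

For the second, $\{\alpha>u\}$ is contained in $B(c,R/u)$ and is empty for $u\ge\beta$. Integrate the inequality
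$$\log\big(1+\nu(B(c,R/u))/K\big)\le\log(1+2^i/K)+\#\{j\ge i:\rho_j(c)\le R/u\}.\qquad\square$$

**Lemma 3 (A cluster turns cells into needles).** *Fix a sample, $r>0$, $\varphi\in(0,\pi)$, $m\ge\max(k,20)$, and $x$ with $\|x\|>100r/\varphi$. Suppose that $B(0,r)$ contains $I_0\ge4m$ sample points. Let $F$ be the event that some cell on the path of $x$ with more than $m$ points has its pivot outside $B(0,r)$ and its hyperplane meeting $B(0,\|x\|)$.*

*Outside $F$ and an event of probability $\lesssim1/(\varphi\log(I_0/m))$, the first cell on the path with at most $m$ points is contained in*
$$B(0,100r/\varphi)\cup\{z:\angle(z,x)\le\varphi\}.$$

*Proof.* Set $\gamma=\varphi/100$ and $\hat x=x/\|x\|$. For a unit vector $v\perp x$, let
$$E_v=\{U:-2\gamma\le\langle U,\hat x\rangle\le-\gamma,\ \|U-v\|\le1/4\}.$$
This set has probability $\gtrsim\gamma$. A cut is a *$v$-success* if $U\in E_v$ and its threshold lies in $[-r,r]$. After such a cut, the cell of $x$ lies in $\{\langle U,\cdot\rangle\le r\}$.

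It suffices to obtain a $v$-success for every $v$ in a fixed finite $1/4$-net of the unit sphere of $x^\perp$. Indeed, let $z$ remain in the cell, with $\|z\|>r/\gamma$. Write $z/\|z\|=\hat x\cos\vartheta+v'\sin\vartheta$, with $v'\perp x$ a unit vector and $\vartheta\in[0,\pi]$. The success for the net point closest to $v'$ has $\langle U,v'\rangle\ge1/2$ and $\langle U,z/\|z\|\rangle<\gamma$. For $\vartheta\ge\pi/2$ this is impossible, since $\gamma|\cos\vartheta|+\frac12\sin\vartheta\ge\gamma$. For $\vartheta<\pi/2$ it gives $\sin\vartheta<6\gamma$, so $\vartheta\le\varphi$.

Now fix $v$, and call the sample points of $B(0,r)$ *core points*. At depth $j$, let the cell of $x$ have $N_j$ points, of which $I_j$ are core points, and set $h_j=I_j/N_j$. Stop when $N_j\le m$, or just after a $v$-success or a cut that causes $F$. All sums below run over the steps before stopping.

*Steps with $h_j\ge1/3$ are few.* At such a step, for every $U$, the points projecting into $[-r,r]$ occupy at least $N_j/3$ consecutive ranks. The pivot is among them with probability at least $1/6$. The step is thus a $v$-success with probability $\gtrsim\gamma$, and the expected number of such steps is $\lesssim1/\gamma$.

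*At other steps, $h_j$ drifts upwards.* Suppose $h_j<1/3$. With probability at least $1-2h_j$ the pivot is not a core point. Then either the cut causes $F$, in which case we redefine $h_{j+1}=1$, or all core points stay with $x$. In both cases $h_{j+1}\ge5h_j/4$, by (T2). The function $g(h)=h+20^9h^{10}$ satisfies
$$(1-2h)\,g(5h/4)\ge g(h)+h/8\qquad(0\le h\le1/3).$$
For $h\le1/20$, this follows from $(1-2h)\frac54\ge\frac98$. For larger $h$, use $(1-2h)(5/4)^{10}\ge3$ and $20^9h^{10}\ge h$. So $g(h_j)$ increases by at least $h_j/8$ in conditional expectation. Since $g$ is bounded on $[0,1]$, summing its increments and using the previous paragraph gives $\mathbb E\sum_jh_j\lesssim1/\gamma$.

*Core points are lost slowly.* Let $\ell_j=\log\frac{1+I_j}{1+I_{j+1}}$ if the pivot is a core point, and $\ell_j=0$ otherwise. If the pivot is the $i$-th core point in projected order, then $I_{j+1}\in\{i,I_j-i\}$. By (T1), the conditional mean of $\ell_j$ is at most
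$$\frac4{N_j}\sum_{i=0}^{I_j}\log\frac{1+I_j}{1+i}\le4h_j .$$
Hence $\mathbb E\sum_j\ell_j\lesssim1/\gamma$. If the cell reaches size at most $m$ with neither $F$ nor a $v$-success, then core points were lost only at core pivots, and
$$\sum_j\ell_j\ge\log\frac{1+I_0}{1+m}\ge\frac12\log\frac{I_0}m.$$
Markov's inequality and a union bound over the net finish the proof. $\square$

### B.2 The structure of an arbitrary measure

**Hubs.** For each $t\ge L$ with $\rho_t$ finite, select balls $B(c,\rho_t(c))$ greedily, as in the Vitali covering lemma. At each step, among the balls disjoint from those already selected, take one whose radius is at most twice the infimum. The procedure stops after at most $|\nu|2^{-t}$ steps. Each selected pair $(t,c)$ is a *hub of level $t$*, with parameters
$$M=2^t,\qquad a=\rho_t(c),\qquad a^+=\rho_{t+1}(c),\qquad b=1/H_{t+1}(c)\le a^+.$$
The last two may be infinite. The *level-$t$ hub of $x$* is the first one whose ball meets $B(x,\rho_t(x))$. It satisfies
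$$a\le2\rho_t(x),\qquad\big|\|x-c\|-\rho_t(x)\big|\le a.\tag{B.2}$$
A point $x$ is a *satellite* of a hub $(t,c)$ if
$$M^9a\le\|x-c\|\le b/M^9\qquad\text{and}\qquad\rho_0(x)\ge\frac{\|x-c\|}{8Lt}.$$

**Lemma 4 (Most points are regular or satellites).** *Outside a set of $\nu$-mass $\lesssim|\nu|/L$, every point is regular or is a satellite of some hub.*

*Proof.* Call $j\ge L$ a *burst* of $x$ if $\rho_j(x)\le j^3\rho_0(x)$, and set $\Lambda_j=2^{10j}$. Discard $x$ if, for some burst $j$, the radius $\rho_j(x)$ is within a factor $\Lambda_j$ of one of the parameters $a,a^+,b$ of its level-$j$ hub.

For a given hub, this confines $\rho_j(x)$ to $O(j)$ intervals $[R,2R]$. For each interval, the points concerned lie in $B(c,6R)$ and have $\rho_0\ge R/j^3$. Cover that ball by $O(j^{3d})$ sets of diameter less than $R/j^3$. Each set containing such a point has mass less than one. The discarded mass is therefore $\lesssim|\nu|\sum_{j\ge L}2^{-j}j^{3d+1}\lesssim|\nu|/L$.

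Let $x$ be neither discarded nor regular. Write $\rho_j=\rho_j(x)$ and $f(j)=\sum_{i\ge j}\rho_0/\rho_i$. Then $f(L)>1/L$, while the indices that are not bursts contribute at most $1/L^2$ to this sum. So the set of bursts is nonempty, and it is finite.

At a burst $j$, Eq. (B.2) forces $a\le\rho_j/\Lambda_j$. Call the burst *terminal* if $a^+\ge\Lambda_j\rho_j$. Otherwise $a^+\le\rho_j/\Lambda_j$, so
$$\rho_{j+1}\le\|x-c\|+a^+\le(1+2/\Lambda_j)\rho_j,$$
and $j+1$ is again a burst. Consequently, for each burst $j$ there is a first terminal burst $t\ge j$, and $\rho_t\le2\rho_j$.

Let $t$ be the smallest terminal burst with $f(t+1)\le1$. It exists, because the largest burst qualifies. Let $(t,c)$ be the level-$t$ hub of $x$. For $i>t$ we have $\rho_i(c)\ge a^+\ge2\|x-c\|$. So $\rho_i$ is within a factor 2 of $\rho_i(c)$, and $f(t+1)$ is within a factor 2 of $\rho_0/b$. This gives $b\ge\rho_0/2\ge\rho_t/(2t^3)$. As $x$ was not discarded, $b\ge\Lambda_t\rho_t$, and hence $f(t+1)\le2/\Lambda_t$.

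Let $i$ be the preceding terminal burst, or $L-1$ if there is none. In either case $f(i+1)>1/L$. Every burst $j\in(i,t]$ has $\rho_j\ge\rho_t/2$, so
$$\frac1L<f(i+1)\le\frac2{\Lambda_t}+\frac1{L^2}+\frac{2t\rho_0}{\rho_t}.$$
Thus $\rho_0\ge\rho_t/(4Lt)$. We also have $\Lambda_ta\le\rho_t\le b/\Lambda_t$, and $\|x-c\|$ is within a factor 2 of $\rho_t$. So $x$ is a satellite of $(t,c)$. $\square$

**Beads.** Fix a hub $(t,c)$ and take $c$ as the origin. Define
$$\omega=\frac1{100Lt},\qquad D(z,z')=t\Big(\Big|\log\frac{\|z\|}{\|z'\|}\Big|+\angle(z,z')\Big),\qquad\Omega=\{z:M^3a\le\|z\|\le b/M^3\}.$$
The Voronoi cells of a maximal $\omega/2$-separated subset of the sphere divide space into $O((Lt)^{d-1})$ cones, each of angular diameter at most $\omega$. Divide each cone into *boxes* by cutting $\log\|z\|$ into intervals of length $\omega$. For $R\ge1$, the number of boxes within $D$-distance $R$ of a point is $\lesssim(LR)^d$. A box containing a satellite $x$ of this hub lies in $B(x,3\omega\|x\|)$, so its mass is less than one.

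In each cone, move outwards from the innermost box containing a satellite of the hub. Group consecutive boxes into *beads*, closing a bead as soon as these satellites have mass at least one in it. Each bead has satellite mass in $[1,2)$, and each cone leaves satellite mass at most one unassigned. A bead $G$ is the part of a cone between two radii $r_-<r_+$, with
$$M^8a\le r_-<r_+\le b/M^8.$$
Define its *load* by
$$\Psi(G)=\int_\Omega\psi_G\,d\nu,\qquad\psi_G(z)=(1+D(z,G))^{-p}.$$
The bead is *light* if $\Psi(G)\le L^p$, and *heavy* otherwise.

The next proof is a double count, in the spirit of the cone lemma of Stone (1977). The difficulty is that one point can contribute to loads at many levels.

**Lemma 5 (Most satellites lie in light beads).** *The points that are satellites of some hub, but lie in no light bead, have $\nu$-mass $\lesssim|\nu|/L$.*

*Proof.* The unassigned mass is $\lesssim|\nu|\sum_{t\ge L}2^{-t}(Lt)^{d-1}\lesssim|\nu|/L$. It remains to bound the number of heavy beads, which equals
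$$\int\ \sum_{(t,c):\,z\in\Omega}\ \sum_{G\text{ heavy}}\frac{\psi_G(z)}{\Psi(G)}\ d\nu(z),\tag{B.3}$$
where the inner sum runs over the beads of $(t,c)$. We show that the integrand is $\lesssim1/L$.

Fix $z$. At most one hub of each level has $z\in\Omega$. If there were two, let $c$ be the center farther from $z$. Their two disjoint balls would lie in $B(c,3\|z-c\|)$, which has mass less than $2M$, a contradiction.

For one hub, let $\kappa$ be an upper bound on $\psi_G(z)/\Psi(G)$ over its heavy beads. Distinct beads use distinct boxes, so
$$\sum_{G\text{ heavy}}\frac{\psi_G(z)}{\Psi(G)}\le\frac{\sqrt\kappa}{L^{d+1}}\sum_{\text{boxes }Q}(1+D(z,Q))^{-d-1}\lesssim\frac{\sqrt\kappa}L.\tag{B.4}$$
We may always take $\kappa=1$.

Suppose that $z$ also lies in the annulus $\Omega'$ of a hub $(t',c')$ with $t'<t$. Primes denote the parameters of that hub. Put $r=\|z-c\|$ and $r'=\|z-c'\|$. Then $\rho_t(c')\le r'+2r$, so
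$$(M')^3r'\le b'\le\frac{\rho_t(c')}{t-t'}\le\frac{r'+2r}{t-t'}.$$
Since $t-t'\ge t/M'$, this gives $r'\le r/(20t)$. The ball $B(c',a')$, of mass at least $2^{t'}$, therefore lies within $D$-distance one of $z$, in the metric of $(t,c)$.

If this ball is contained in $\Omega$, then $\Psi(G)\ge2^{t'-p}\psi_G(z)$ for every bead of $(t,c)$. If it is not, then $z$ is within $D$-distance one of the complement of $\Omega$, so $D(z,G)\ge t$ for every such bead. In both cases we may take $\kappa\lesssim2^{-t'}+t^{-p}$.

Let $t_1<t_2<\cdots$ be the levels at which $z\in\Omega$. By Eq. (B.4), the integrand in Eq. (B.3) is
$$\lesssim\frac1L\Big(1+\sum_{j\ge2}\big(2^{-t_{j-1}/2}+t_j^{-p/2}\big)\Big)\lesssim\frac1L.\qquad\square$$

**Lemma 6 (Light beads consist of companions).** *If $x\ne y$ belong to a light bead $G$, then $s(x,y)\lesssim1/L$.*

*Proof.* Keep the notation of the construction, and recall that $t\ge L$. Let $\Delta(z)$ be the distance from $\log\|z\|$ to $[\log r_-,\log r_+]$. When $\Delta(z)>0$,
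$$\angle xzy\le\omega+\frac{\angle(z,x)+\angle(z,y)}{e^{\Delta(z)}-1}.\tag{B.5}$$
Indeed, if $\|z\|<r_-$, the tangent of the angle between $x-z$ and $x$ is at most $\angle(z,x)/(e^{\Delta(z)}-1)$. The same holds for $y$, and $\angle(x,y)\le\omega$. If $\|z\|>r_+$, compare $z-x$ and $z-y$ with $z$ instead.

Let $r=r_-/M^2$ and $\mathcal W=\{z:r<\|z\|\le M^2r_+\}$. This set lies in $\Omega$, and $D(\cdot,G)\lesssim t^2$ on it. Since $G$ is light,
$$\nu(\mathcal W)\lesssim L^pt^{2p}\le t^{3p}.$$
Moreover, $\nu(B(0,r))\ge M$ and $\nu(B(0,M^2r_+))<2M$. Set $\varphi=L^2/t$. Every pivot falls into at least one of four classes. For the first three we apply Lemma 2, with $\alpha=0$ outside the class.

*(i) Pivots with $\|z\|>M^2r_+$.* By Eq. (B.1) with $i=t+1$, the probability that such a cut meets $B(0,r_+)$ is $\lesssim t/M^2+r_+/b\lesssim1/L$.

*(ii) Pivots with $\|z\|\le r_-/M$.* By Eq. (B.5), $\angle xzy\lesssim\omega$. The class has mass less than $2M$, so its separation probability is $\lesssim\omega t\lesssim1/L$.

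*(iii) Pivots in $\mathcal W$ with $\angle(z,x)\le\varphi$.* Here $\alpha(z)\le\omega+4\varphi/\Delta(z)$. For $2\omega\le u\le1$, the inequality $\alpha(z)>u$ implies $t\Delta(z)\le8L^2/u$, and hence $1+D(z,G)\le10L^2/u$. Since $G$ is light, $\nu\{\alpha>u\}\le(10L^3/u)^p$. Therefore
$$\Phi(\alpha)\lesssim\omega t+\int_0^\infty\log\Big(1+\frac{(10L^3/u)^p}K\Big)du\lesssim\frac1L+L^3K^{-1/p}\lesssim\frac1L.$$

*(iv) Pivots in $\mathcal W$ with $\|z\|>r_-/M$ and $\angle(z,x)>\varphi$.* We show that, with probability $1-O(1/L)$, no such pivot occurs on the path of $x$. The class is empty unless $\varphi<\pi$, so assume $t>L^2/\pi$. Set $m=k\sqrt M/K$, which is then at least $20k$.

The number $I_0$ of sample points in $B(0,r)$ is binomial with mean at least $kM/(2K)$. By Chebyshev's inequality, $I_0\ge kM/(4K)$ except with probability $\lesssim K/M\lesssim1/L$. In that case $I_0\ge4m$ and $\log(I_0/m)\gtrsim t$.

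By (T1) and (T2), the probability that some cell on the path with more than $m$ points has its pivot in $\mathcal W$, counting $y$, is
$$\lesssim\frac{1+(k/K)\nu(\mathcal W)}m\lesssim\frac{K+t^{3p}}{\sqrt M}\lesssim\frac1L.$$
This deals with the cells of more than $m$ points. Together with (i), it also shows that the event $F$ of Lemma 3 has probability $\lesssim1/L$.

Finally, $100r/\varphi\le r_-/M<\|x\|$. Apply Lemma 3 conditionally on the sample. Outside $F$ and an event of probability $\lesssim1/(\varphi t)=1/L^2$, the cells on the path with at most $m$ points contain no point of class (iv).

Adding the four bounds proves the lemma. $\square$
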